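# Dueling Bandits with Informative Delays: Minimax Regret without Propensities or Positivity

Claude

*Autonomous unpublished manuscript*

## Abstract

Inverse probability weighting corrects delayed preference feedback when the reporting probability is known. We study contextual dueling bandits in which the delay, which may be infinite, depends on the winning arm through an unknown law that an adversary can change in every round. For ordinary conversion feedback, the same dependence makes learning impossible. We show that for duels it costs nothing in the minimax rate. The learner flips a coin to choose the opponent, and uses that coin as the label whenever a win is reported. With $d$-dimensional linear rewards, suppose that wins are reported within $M$ rounds at rate at least $\rho$ for every arm, and at least $\bar\rho$ on average over arms. The minimax regret is then
$$\tilde\Theta\Big(\min\Big\{T,\ dM+\min\big\{d\sqrt{T/\rho},\ (d^2T^2/\bar\rho)^{1/3}\big\}\Big\}\Big).$$
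One algorithm attains this rate without knowing $M$, $\rho$ or $\bar\rho$. It learns even if no win of a good arm is ever reported. The upper bound extends to neural and other general reward classes, and to delays driven by human response times. We also prove that every deterministic algorithm has linear regret.

## 1. Introduction

In a contextual dueling bandit, a learner repeatedly presents two arms and learns which one is preferred (Yue et al., 2012; Saha, 2021; Bengs et al., 2022). In recommendation and in the evaluation of language models, the answer often comes late or never. Wang et al. (2026) model this with a waiting window $M$ and a known probability $\rho$ that feedback arrives within it. They put inverse probability weighting (IPW) into the likelihood and state a regret bound of $\tilde O(Md\sqrt T/\rho)$ for linear rewards.

That correction assumes that arrival is unrelated to the outcome. In the motivating applications the two are related. A customer who prefers the expensive product takes longer to buy it, and is more likely to buy it elsewhere. An annotator answers an easy comparison sooner than a hard one. If wins of arm $x$ are reported with probability $Q(x)$, the reported comparisons follow the reward $f(x)+\log Q(x)$ instead of $f(x)$. Reweighting requires $Q$, which cannot be estimated if it changes freely with the context. It also requires positivity, meaning that $Q(x)>0$ for every arm.

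For conversion feedback this problem has no solution. Two arms with means $(1/2,1/4)$ and reporting probabilities $(1/2,1)$ generate the same data as two arms with means $(1/4,1/2)$ and reporting probabilities $(1,1/2)$. A duel, however, lets the learner choose the opponent. Fix an arm $a$, and let a fair coin decide whether it faces $b$ or $c$. If a win of $a$ is reported, the opponent was more likely the weaker of the two. The unknown factor $Q(a)$ cancels from these odds.

We use this observation to determine what informative delays cost.

- **An efficient algorithm.** For linear rewards, a polynomial-time algorithm has regret $\tilde O(d\sqrt{T/\rho}+dM)$ under arbitrary winner-dependent delays (Theorem 4.1).
- **Learning without positivity.** A second algorithm needs no window, no reporting rate and no known link function. It attains $\sqrt T$ regret when every arm can be reported, and $T^{2/3}$ regret when only some unknown arms can. It applies to general reward classes (Theorem 4.2).
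- **Matching lower bounds.** Both rates and the additive delay term are optimal up to logarithms. For linear rewards, so is the cost of violating our assumption (Theorem 4.4). Randomization is necessary (Proposition 4.5).

## 2. Problem Setting

Let $\mathcal X$ be a set of context–arm pairs, called arms, and let $f^\star:\mathcal X\to[-1,1]$ be an unknown reward function. Write $\mu(z)=1/(1+e^{-z})$ and $z_f(b,c)=f(b)-f(c)$.

In round $t\in[T]$, the environment chooses a finite set $\mathcal X_t\subseteq\mathcal X$ and a feedback law for each ordered pair in it. The learner sees $\mathcal X_t$ and plays $(x_{t,1},x_{t,2})\in\mathcal X_t^2$. As usual, the two arms may coincide. The environment then draws an outcome $y_t\in\{0,1\}$, with $y_t=1$ when the first arm wins, and a delay $D_t\in\{1,2,\dots,\infty\}$. The learner receives $(t,y_t)$ at the start of round $t+D_t$.

The environment's choices may depend on everything drawn in earlier rounds, including the learner's coins and all pending outcomes and delays. Let $\mathcal H_t$ denote this history together with the environment's choices for round $t$, and let $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal H_t]$.

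**Modeling Informative Delays.** Define
$$G_t^m(a,b)=\mathbb P\big(y_t=1,\ D_t\le m\ \big|\ \mathcal H_t,\ x_{t,1}=a,\ x_{t,2}=b\big).$$
We assume that a weaker opponent makes a reported win more likely, by a factor comparable to the reward difference.

**Assumption 2.1.** There are known $\kappa\in(0,1]$ and $\zeta\ge0$ such that, for all $t,m$ and all $a,b,c\in\mathcal X_t$ with $z=z_{f^\star}(b,c)\ge0$,
$$e^{\kappa z-\zeta}\,G_t^m(a,b)\ \le\ G_t^m(a,c)\ \le\ e^{z+\zeta}\,G_t^m(a,b).$$

The dependence on $t$, $m$ and $a$ is otherwise free, and so is the delay when $y_t=0$. Both examples below satisfy the assumption with $\kappa=1/9$ and $\zeta=0$ (Lemma A.4).

*Example 1 (winner-dependent delays).* Outcomes follow the Bradley–Terry–Luce (BTL) model, and the delay law depends arbitrarily on the round and the winner. Thus $G_t^m(a,b)=\mu(z_{f^\star}(a,b))\,Q_t^m(a)$ for an unknown $Q$. The observation model of Wang et al. (2026) is the case where $Q$ is known and depends on neither $t$ nor $a$.

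*Example 2 (response times).* A Brownian motion with drift $z_{f^\star}(a,b)$ starts at $0$ and leaves $(-1/2,1/2)$ at time $\tau$. The first arm wins if the exit is at $1/2$. This is the drift-diffusion model of choice (Ratcliff, 1978). The delay law may depend on the round, the winner and $\tau$, provided it is stochastically nondecreasing in $\tau$. Here the delay depends on the loser as well.

The slack $\zeta$ allows any further dependence that multiplies $G$ by a factor in $[e^{-\zeta/2},e^{\zeta/2}]$.

**Reporting Rates.** The minimum and average rates at window $M$ are
$$\rho(M)=\min_t\ \min_{a\in\mathcal X_t}\ \min_{b\in\mathcal X_t}G_t^M(a,b),\qquad
\bar\rho(M)=\min_t\ \frac1{|\mathcal X_t|}\sum_{a\in\mathcal X_t}\min_{b\in\mathcal X_t}G_t^M(a,b).$$
They may be random, and the learner knows neither. In the model of Wang et al., both lie between $\rho/9$ and $\rho$.

**Performance Metric.** Let $\mathrm{gap}_f(x)=\max_{x'\in\mathcal X_t}f(x')-f(x)$, where the round is clear from context. Put $r_t(f)=\mathrm{gap}_f(x_{t,1})+\mathrm{gap}_f(x_{t,2})\in[0,4]$. The regret is $R_T=\sum_t r_t(f^\star)$.

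### 2.1 Linear Rewards

Here $f^\star(x)=\theta^\top\phi(x)$ for a known map $\phi:\mathcal X\to\mathbb R^d$. The sets $\mathcal X_t$ may be arbitrarily large.

### 2.2 Neural and General Rewards

Here $f^\star$ belongs to a known class $\mathcal F$ of functions into $[-1,1]$, and $|\mathcal X_t|\le K$. In the neural case, $\mathcal F$ consists of networks with clipped outputs and $P$ weights. The weights lie in a Euclidean ball of radius $R$, and the output is $L$-Lipschitz in them. No condition on the width is imposed.

## 3. Algorithms

Both algorithms choose an *anchor* $a_t$ and two *candidates* $b_t,c_t$. They then play a **randomized duel**: draw a uniform sign $\xi_t$, and play $(a_t,c_t)$ if $\xi_t=1$ and $(a_t,b_t)$ otherwise. For a window $W$, let
$$O_t=\mathbf 1\{y_t=1,\ D_t\le W\},$$
which is known at the start of round $t+W$. Bayes' rule gives
$$\mathbb E[\xi_t\mid\mathcal H_t,a_t,b_t,c_t,\ O_t=1]=\tanh(u_t/2),\qquad u_t=\log\frac{G_t^W(a_t,c_t)}{G_t^W(a_t,b_t)}.\tag{1}$$
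Each round with $O_t=1$ therefore supplies a comparison of $b_t$ with $c_t$, labeled by $\xi_t$.

### 3.1 Linear Dueling Bandits with Randomized Opponents (LDB-RO)

Consider Example 1 with $\|\phi(x)\|_2\le1$ and $\|\theta\|_2\le S$. Take $W=M$ and $a_t=b_t$, and put $v_t=\phi(b_t)-\phi(c_t)$. By (1), given $O_t=1$, the label equals $1$ with probability $\psi(\theta^\top v_t)$, where
$$\psi(z)=\frac{\mu(z)}{\mu(z)+1/2}=\frac2{3+e^{-z}}.$$
On $[-2,2]$ we have $\psi'\ge1/40$. Outside this interval, replace $\psi$ by its tangent lines at $\pm2$. Set
$$\lambda=S^{-2},\qquad \gamma=d\log(1+4TS^2),\qquad \beta=1+20\sqrt{\gamma+2\log(2/\delta)},\qquad V_n=\lambda I+\sum_{s\le n}O_sv_sv_s^\top.$$

> **Algorithm 1 (LDB-RO).** In round $t$:
> 1. Let $\theta_t$ solve $\sum_{s\le t-M}O_s\big(\psi(\theta_t^\top v_s)-\frac{1+\xi_s}2\big)v_s+\frac\lambda{40}\theta_t=0$.
> 2. Choose $b_t\in\arg\max_{x\in\mathcal X_t}\theta_t^\top\phi(x)$.
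> 3. Choose $c_t\in\arg\max_{x\in\mathcal X_t}\big[\theta_t^\top\phi(x)+\beta\|\phi(x)-\phi(b_t)\|_{V_{t-M}^{-1}}\big]$.
> 4. Play the randomized duel with $a_t=b_t$.

Step 1 minimizes a strongly convex function. Steps 2 and 3 are the selection rule used by Wang et al.

### 3.2 General Dueling Bandits with Randomized Opponents (GDB-RO)

Let $\mathcal F$ be a finite class of size $N$, and put $\Lambda=\log(4NT/\delta)$. Infinite classes will be replaced by nets.

Under Assumption 2.1, a hypothesis predicts only an interval for $u_t$. Let $I(z)$ be the closed interval with endpoints $\kappa z$ and $z$, and let $I_\zeta(z)=I(z)+[-\zeta,\zeta]$. The assumption says that $u_t\in I_\zeta(z_{f^\star}(b_t,c_t))$. We measure disagreement by
$$\ell(z,z')=\mathrm{dist}(I(z),I(z')),\qquad \ell_\zeta(z,z')=\mathrm{dist}(I_\zeta(z),I_\zeta(z'))=(\ell(z,z')-2\zeta)_+ .$$

**Estimating Rewards by Pairwise Bets.** Let $J_t(f)$ be the image of $I_\zeta(z_f(b_t,c_t))$ under $u\mapsto\tanh(u/2)$. If $J_t(f)$ and $J_t(g)$ intersect, put $h_t(f,g)=0$. Otherwise, let $\omega_f\in J_t(f)$ and $\omega_g\in J_t(g)$ be their closest points, and put
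$$h_t(f,g)=\tfrac14\,O_t\,(\omega_g-\omega_f)\big(\xi_t-\tfrac{\omega_f+\omega_g}2\big).$$
This is the evidence for $g$ against $f$. Rounds are grouped into batches of length $W$, and $H_i(f,g)$ is the sum of $h_t(f,g)$ over batch $i$. We update a distribution on $\mathcal F$ by
$$q_{i+2}(f)=q_i(f)\sum_{g\in\mathcal F}q_i(g)\,\frac{2}{1+e^{H_i(f,g)}}.\tag{2}$$
Since $H_i$ is antisymmetric, the fractions for $(f,g)$ and $(g,f)$ add to $2$. Hence $q_{i+2}$ is a probability distribution. It can be computed by the end of batch $i+1$.

**Arm Selection Strategy.** For a round $t$ in batch $i$, let $s_t(b,c)$ be a median of $z_g(b,c)$ under $g\sim q_i$. Given $\epsilon\in[1/T,1]$, choose a distribution $\pi_t$ on $\mathcal X_t^2$ such that, for all $f\in\mathcal F$,
$$\mathbb E_{(b,c)\sim\pi_t}\big[\mathrm{gap}_f(b)+\mathrm{gap}_f(c)\big]\le6\epsilon+\frac\Gamma\epsilon\,\mathbb E_{(b,c)\sim\pi_t}\,\ell\big(z_f(b,c),s_t(b,c)\big)^2.\tag{3}$$
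Lemma C.1 shows that this linear program is feasible with
$$\Gamma=2\kappa^{-8}K\quad\text{for $K$ arms},\qquad\qquad \Gamma=64\kappa^{-12}d\lceil\log_24T\rceil\quad\text{for linear rewards}.\tag{4}$$

**Adapting to the Delays.** A single regret budget $B$ sets both the window and the amount of exploration. The budget doubles when a hypothesis that agrees with the medians on reported rounds claims large regret. Agreement is measured by
$$Y_t(f)=O_t\,\ell_\zeta\big(z_f(b_t,c_t),s_t(b_t,c_t)\big)^2,\qquad L_i(f)=\min\Big\{1,\sum_{t\in\text{batch }i}Y_t(f)\Big\}.$$

> **Algorithm 2 (GDB-RO).** Let $c_1=7000$ and $c_2=3\cdot10^6$. For $B=1,2,4,\dots$, run the following epoch, stopping at round $T$.
> 1. Set $W=\lceil B/\Lambda\rceil$ and $\epsilon=\min\{1,B/T\}$. Let $q_1,q_2$ be uniform on $\mathcal F$.
> 2. For batches $i=1,2,\dots$ of $W$ rounds:
>    - (a) In each round, draw $(b_t,c_t)\sim\pi_t$. Independently, with probability $\epsilon/2$, draw $a_t$ uniformly from $\mathcal X_t$. Otherwise set $a_t=b_t$. Play the randomized duel.
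>    - (b) After the batch, if $i\ge2$, compute $q_{i+1}$ from $q_{i-1}$ by (2).
>    - (c) End the epoch if some $f\in\mathcal F$ has both $\sum_{k<i}L_k(f)\le c_1\Lambda$ and $\sum_t r_t(f)>c_2B$. The last sum is over this epoch's rounds so far.

## 4. Theoretical Analysis

With the convention $1/0=\infty$, define
$$\Phi(A;\rho,\bar\rho)=\min\big\{\sqrt{AT/\rho},\ (AT^2/\bar\rho)^{1/3}\big\}.$$
Below, $c$ and $C$ are positive absolute constants. The notation $\tilde O$ hides logarithms and powers of $1/\kappa$.

### 4.1 Regret Analysis for the Linear Setting (LDB-RO)

**Theorem 4.1.** In the setting of Section 3.1, with probability at least $1-\delta$, LDB-RO satisfies
$$R_T\le6M\gamma+5\beta\sqrt{\frac{T\,(4\gamma+2\log(2/\delta))}{\rho(M)}}=\tilde O\Big(d\sqrt{T/\rho(M)}+dM\Big).$$

Even with independent delays, this improves on $\tilde O(Md\sqrt T/\rho)$ in both $M$ and $\rho$. The proof reveals $O_t$ before the coin $\xi_t$, which reverses the order in which they occur. In this filtration the labels form an ordinary generalized linear regression.

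### 4.2 Regret Analysis for the General Setting (GDB-RO)

The next theorem is our main result.

**Theorem 4.2.** Suppose that Assumption 2.1 holds and $f^\star\in\mathcal F$, and take $\Gamma$ from (4). With probability at least $1-\delta$, GDB-RO satisfies
$$R_T\le C\inf_{M\ge1}\Big\{M\Lambda+\Phi\big(\Gamma\Lambda;\rho(M),\bar\rho(M)\big)+\zeta\sqrt\Gamma\,T\Big\}.$$

**Corollary 4.3.** Run GDB-RO on a $1/T$-net of the reward class, with slack $\zeta+2/T$. With probability at least $1-\delta$, simultaneously for all $M$,
$$\begin{aligned}
R_T&=\tilde O\big(dM+\Phi(d^2;\rho(M),\bar\rho(M))+\zeta\sqrt d\,T\big)&&\text{for linear rewards},\\
R_T&=\tilde O\big(PM+\Phi(KP;\rho(M),\bar\rho(M))+\zeta\sqrt K\,T\big)&&\text{for neural rewards}.
\end{aligned}$$

For instance, take $\zeta=0$ and suppose that in each round only one of the $K$ arms can be reported, at a constant rate and within a constant window. The adversary may choose this arm secretly and afresh, and may always choose the worst one. Inverse weights are then undefined, but the regret still grows only as $T^{2/3}$.

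The proof has three parts. First, update (2) lets a hypothesis at most double its weight in a batch, and we show that the medians are inaccurate in only $O(\Lambda)$ batches. This holds at all reporting rates, which is why the delay term has no factor $1/\rho$. Second, interval predictions suffice for exploration. For linear rewards this requires comparing arms that are nearly tied, because a comparison with a large gap reveals that gap only up to a constant factor. Third, once $B$ reaches the bound in the theorem, no hypothesis can trigger another doubling.

### 4.3 Lower Bounds

**Theorem 4.4.** Let $M\ge1$ and $0\le\rho\le\bar\rho\le1/36$. The instances below satisfy $\rho(M)\ge\rho$ and $\bar\rho(M)\ge\bar\rho$. The bounds hold even for algorithms that know these parameters.

(a) Let $d\ge2$ and $\zeta\in[0,1]$. For every algorithm there is a linear instance, satisfying Assumption 2.1 with $\kappa=1/9$ and slack $\zeta$, on which
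$$\mathbb ER_T\ge c\min\Big\{T,\ dM+\Phi(d^2;\rho,\bar\rho)+\zeta T\sqrt{d/\log(8T)}\Big\}.$$

(b) Let $N\ge K\ge8$. There is a class of at most $N$ functions, with at most $K$ arms per round, on which every algorithm has an instance of Example 1 with
$$\mathbb ER_T\ge c\min\Big\{T,\ M\log N+\Phi\Big(\frac{K\log N}{\log K};\rho,\bar\rho\Big)\Big\}.$$

Part (a) and Corollary 4.3 determine the linear minimax regret in $d,T,M,\rho,\bar\rho$ and $\zeta$, up to logarithms. When $\bar\rho=\rho$ and $\zeta=0$, the construction also works with delays independent of the arms and the outcome. Thus informative delays have the same minimax rate as independent ones.

Our normalization is $|f^\star|\le1$. The instance for the term $dM$ has $\|\theta\|_2=\sqrt d$, and we do not claim that this term is tight when $\|\theta\|_2\le1$.

**Proposition 4.5.** Every deterministic algorithm has $\mathbb ER_T\ge T$ on some two-armed instance of Example 1 with $\rho(1)\ge1/16$. On this instance, every duel played is reported after one round with probability exactly $1/2$.

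This applies to the deterministic optimistic rule of Wang et al., even when it is given the correct overall reporting probability.

## 5. Related Work

### 5.1 Contextual Dueling Bandits

With immediate feedback, linear rewards are treated by Saha (2021) and Bengs et al. (2022), and general classes by Saha and Krishnamurthy (2022). Yi et al. (2024) study non-contextual duels with delays, given either the delay distribution or its mean. Oh (2026) proves a bound of $\tilde O(d(\sqrt T+\mathcal C+\mathcal D))$ for linear duels. Here $\mathcal C$ is a corruption budget, and $\mathcal D$ is the mean delay or the square root of the total delay. That bound is vacuous if a constant fraction of the feedback is lost. Wang et al. (2026) are closest to our setting.

### 5.2 Learning with Delayed Feedback

For scalar rewards and independent delays, Vernade et al. (2020) obtain $\tilde O((d\sqrt T+dM)/\rho)$ with censoring. Howson et al. (2023) obtain $\tilde O(d\sqrt T+d^{3/2}\mathbb ED)$ without it. Arm-dependent and reward-dependent delays are studied by Manegueu et al. (2020), Lancewicki et al. (2021), Schlisselberg et al. (2026) and Z. Han (2026). Where reporting can bias the data, these guarantees need the unreported mass to become small, through a bound on tails, moments or quantiles. Ours allow most feedback to be lost selectively and permanently.

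### 5.3 Nonignorable Missingness and Imprecise Models

Conditioning on the outcome to remove outcome-dependent nonresponse is due to Tang et al. (2003); see also d'Haultfœuille (2010). Identity (1) applies that idea, with the opponent as an instrument that the learner creates. Wu and Wager (2022) use partial likelihood to cancel a common hazard. Krishnamurthy et al. (2018) show that randomization is needed against an adversarial additive confounder.

Pairwise robust tests go back to Huber (1965) and underlie the estimators of Birgé (2006). Appel and Kosoy (2025) learn set-valued models from immediate feedback through a wealth-conserving market, and they also enlarge models to pass to nets. Our update (2) is a replicator step that settles a whole batch of pairwise bets at once.

Program (3) follows the estimation-to-decisions principle of Foster et al. (2021). Its $K$-armed solution uses inverse gap weighting (Abe and Long, 1999). Interleaving learners to absorb delay is due to Weinberger and Ordentlich (2002). Our lower bounds adapt the block construction of Y. Han et al. (2020) and the nearly orthogonal construction of Lattimore et al. (2020).

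## 6. Conclusion

Randomizing the opponent removes the bias caused by winner-dependent delays, without any model of those delays. The minimax regret is of order $\sqrt T$ when every arm can be reported, and $T^{2/3}$ when only some can.

The results are theoretical. GDB-RO enumerates its class, so its running time is exponential in $d$ or $P$. We have not optimized its constants or its dependence on $\kappa$. The neural guarantee assumes realizability by a fixed architecture, and is not directly comparable with neural tangent kernel bounds. Finding an efficient algorithm with the full guarantee of Theorem 4.2 remains open.

## Appendix A. Overview and Technical Tools

Appendix B proves Theorem 4.1. Appendix C proves Theorem 4.2 and its corollary. Appendix D proves the lower bounds.

**Lemma A.1 (Abbasi-Yadkori et al., 2011, Theorem 1 and Lemma 11).** Let $X_s\in\mathbb R^d$ be predictable, and let $\eta_s$ be adapted and conditionally $\sigma$-sub-Gaussian. Put $V_n=\lambda I+\sum_{s\le n}X_sX_s^\top$. With probability at least $1-\delta$, for all $n$,
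$$\Big\|\sum_{s\le n}\eta_sX_s\Big\|_{V_n^{-1}}^2\le\sigma^2\big(\log\det(V_n/\lambda)+2\log(1/\delta)\big).$$
Moreover, $\sum_{s\le n}\min\{1,\|X_s\|^2_{V_{s-1}^{-1}}\}\le2\log\det(V_n/\lambda)$ always holds.

**Lemma A.2 (Kiefer and Wolfowitz, 1960).** Every finite set $Z\subset\mathbb R^d$ carries a distribution $\pi$ such that $(\theta^\top v)^2\le d\,\mathbb E_{v'\sim\pi}(\theta^\top v')^2$ for all $v\in Z$ and $\theta\in\mathbb R^d$.

**Lemma A.3.** Let $X_t\in[0,R]$ be $\mathcal H_{t+1}$-measurable. Each of the following holds for all $n$ with probability at least $1-\delta$:
$$\sum_{t\le n}X_t\le2\sum_{t\le n}\mathbb E_tX_t+R\log\frac1\delta,\qquad\sum_{t\le n}\mathbb E_tX_t\le2\sum_{t\le n}X_t+2R\log\frac1\delta.$$

*Proof.* On $[0,1]$ we have $e^x\le1+2x$ and $e^{-x}\le1-x/2$. Hence $\exp(\sum(X_t-2\mathbb E_tX_t)/R)$ and $\exp(\sum(\frac12\mathbb E_tX_t-X_t)/R)$ are supermartingales. Apply Ville's inequality. ∎

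**Lemma A.4.** Examples 1 and 2 satisfy Assumption 2.1 with $\kappa=1/9$ and $\zeta=0$. If the assumption holds for $f^\star$ with slack $\zeta$, then it holds for any $f$ with slack $\zeta+2\|f-f^\star\|_\infty$.

*Proof.* Fix $t,m,a$. In both examples $G$ is a function of $v=z_{f^\star}(a,b)\in[-2,2]$. If it vanishes identically, there is nothing to prove. Otherwise it suffices to show that $(\log G)'\in[1/9,1]$. In Example 1, $(\log G)'=\mu(-v)$, and $\mu(-2)>1/9$.

In Example 2, let $w(\tau)$ be the probability that a win of $a$ at time $\tau$ is reported within $m$ rounds. Write $\mathbb E^v$ for expectation under drift $v$. Girsanov's theorem and symmetry give
$$G(v)=\tfrac12e^{v/2}\,\mathbb E^0\big[e^{-v^2\tau/2}w(\tau)\big].$$
They also show that the first arm wins with probability $\mu(v)$, and that the law of $\tau$ is its driftless law tilted by $e^{-v^2\tau/2}$. Hence
$$(\log G)'=\tfrac12-v\,\frac{\mathbb E^v[\tau w(\tau)]}{\mathbb E^v[w(\tau)]}.$$
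Since $w$ is nonincreasing, the ratio lies in $[0,\mathbb E^v\tau]$. Wald's identity gives $v\,\mathbb E^v\tau=\mu(v)-1/2$. So $(\log G)'$ lies between $1/2$ and $\mu(-v)$.

The last claim holds because both endpoints of $I(z)$ are $1$-Lipschitz in $z$. ∎

## Appendix B. Proofs for the Linear Setting (LDB-RO)

### B.1 Confidence Ellipsoid

**Lemma B.1.** With probability at least $1-\delta/2$, we have $\|\theta_t-\theta\|_{V_{t-M}}\le\beta$ for all $t$.

*Proof.* Put $\eta_s=O_s\big(\frac{1+\xi_s}2-\psi(\theta^\top v_s)\big)$. The vector $O_sv_s$ is measurable with respect to $\sigma(\mathcal H_s,O_s)$. Given this $\sigma$-field, $\eta_s$ has mean zero by (1) and ranges over an interval of length at most one. It is therefore $\frac12$-sub-Gaussian, and it is $\mathcal H_{s+1}$-measurable. Since $\|v_s\|_2\le2$, we also have $\log\det(V_T/\lambda)\le\gamma$.

The estimating equation and $\psi'\ge1/40$ give
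$$\tfrac1{40}\|\theta_t-\theta\|_{V_{t-M}}^2\le(\theta_t-\theta)^\top\Big(\sum_{s\le t-M}\eta_sO_sv_s-\tfrac\lambda{40}\theta\Big).$$
Now apply Cauchy–Schwarz, Lemma A.1 and the bound $\lambda\|\theta\|_{V_{t-M}^{-1}}\le\sqrt\lambda\,S=1$. ∎

### B.2 Proof of Theorem 4.1

Work on the event of Lemma B.1, and put $w_t=\beta\|v_t\|_{V_{t-M}^{-1}}$. The choice of $c_t$ gives $\mathrm{gap}_{f^\star}(b_t)\le w_t-\theta_t^\top v_t$. This is at most $w_t$ by the choice of $b_t$. Adding $\theta^\top v_t\le\theta_t^\top v_t+w_t$ gives $\mathrm{gap}_{f^\star}(c_t)\le2w_t$. Hence $r_t(f^\star)\le\min\{4,3w_t\}$.

Each increment of $\log\det V_n$ appears at most $M$ times in $\sum_t\log(\det V_{t-1}/\det V_{t-M})$. This sum is therefore at most $M\gamma$. So at most $M\gamma/\log2$ rounds have $\det V_{t-1}>2\det V_{t-M}$, and they cost at most $6M\gamma$.

In every other round $V_{t-1}\preceq2V_{t-M}$. There $r_t(f^\star)\le5\beta\sqrt{\alpha_t}$, where $\alpha_t=\min\{1,\|v_t\|^2_{V_{t-1}^{-1}}\}$ is $\mathcal H_t$-measurable. Lemma A.1 gives $\sum_tO_t\alpha_t\le2\gamma$. Since $\mathbb E_tO_t\ge\rho(M)$, Lemma A.3 gives, with probability at least $1-\delta/2$,
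$$\rho(M)\sum_t\alpha_t\le4\gamma+2\log(2/\delta).$$
Cauchy–Schwarz completes the proof. ∎

## Appendix C. Proofs for the General Setting (GDB-RO)

### C.1 Exploration with Interval Predictions

**Lemma C.1.** For every $\epsilon\in[1/T,1]$ and every function $s_t:\mathcal X_t^2\to\mathbb R$, program (3) is feasible with $\Gamma$ as in (4).

*Proof.* By the minimax theorem, it suffices to fix a distribution $\nu$ on $\mathcal F$ and find $\pi$ that satisfies (3) on average over $f\sim\nu$. Let $\bar f=\mathbb E_\nu f$, and let $\hat x$ maximize $\bar f$ on $\mathcal X_t$. Put $\Delta(x)=\bar f(\hat x)-\bar f(x)$ and $w(x)=\epsilon+\Delta(x)\in[\epsilon,3]$. Let $x_f$ maximize $f$ on $\mathcal X_t$.

*Step 1: comparison with $\bar f$.* Fix a pair of arms, and abbreviate $\ell_f=\ell(z_f,s_t)$. There are $\alpha_1,\alpha_2\in[\kappa,1]$ with $|\alpha_1z_f-\alpha_2s_t|=\ell_f$. Thus $z_f=\alpha_f's_t+e_f'$, with $\alpha_f'\in[\kappa,1/\kappa]$ and $|e_f'|\le\ell_f/\kappa$.

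Averaging over $\nu$ gives $z_{\bar f}=\bar\alpha s_t+\bar e$, with $\bar\alpha\in[\kappa,1/\kappa]$ and $|\bar e|\le\mathbb E_\nu\ell_f/\kappa$. Set $\alpha_f=\alpha_f'/\bar\alpha$ and $e_f=e_f'-\alpha_f\bar e$. Then, at every pair,
$$z_f=\alpha_fz_{\bar f}+e_f,\qquad\alpha_f\in[\kappa^2,\kappa^{-2}],\qquad\mathbb E_\nu e_f^2\le4\kappa^{-6}\,\mathbb E_\nu\ell_f^2.\tag{5}$$

We will construct $\pi$ such that
$$\mathbb E_\pi[\Delta(b)+\Delta(c)]\le4\epsilon,\qquad\mathrm{gap}_f(\hat x)\le\epsilon+\frac{\Gamma_0}\epsilon\,\mathbb E_\pi e_f^2\quad\text{for all }f.\tag{6}$$
Since $\mathbb E_\nu\,\mathrm{gap}_f(x)=\mathbb E_\nu\,\mathrm{gap}_f(\hat x)+\Delta(x)$, relations (5) and (6) give the averaged form of (3) with $\Gamma=8\kappa^{-6}\Gamma_0$.

*Step 2: $K$ arms.* Give mass $\epsilon/(Kw(x))$ to each pair $(x,\hat x)$, and put the remaining mass on $(\hat x,\hat x)$. The first part of (6) is immediate. By (5), with $e=e_f(x_f,\hat x)$,
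$$\mathrm{gap}_f(\hat x)\le\epsilon-\kappa^2w(x_f)+|e|\le\epsilon+\frac{e^2}{4\kappa^2w(x_f)}\le\epsilon+\frac K{4\kappa^2\epsilon}\,\mathbb E_\pi e_f^2.$$
So $\Gamma_0=K/(4\kappa^2)$ suffices.

*Step 3: linear rewards.* Let $n_1=\lceil\log_24T\rceil$, $n_2=\lceil2\sqrt d/\kappa^4\rceil$ and $w_j=2^j\epsilon$. The shells $\mathcal S_j=\{x:w_j\le w(x)<2w_j\}$, for $0\le j<n_1$, partition $\mathcal X_t$. We ignore empty shells.

Cut $[w_j,2w_j)$ into $n_2$ equal intervals, which splits $\mathcal S_j$ into cells. Choose one representative from each nonempty cell, and let $\mathrm{rep}(x)$ be that of the cell containing $x$. Then $|z_{\bar f}(x,\mathrm{rep}(x))|\le w_j/n_2$ for $x\in\mathcal S_j$.

Let $\pi^{(j)}$ be the equal mixture of two distributions:

- the distribution on pairs $(x,\mathrm{rep}(x))$, $x\in\mathcal S_j$, that Lemma A.2 gives for the vectors $\phi(x)-\phi(\mathrm{rep}(x))$;
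- the uniform distribution on pairs $(r,\hat x)$, where $r$ ranges over the representatives in $\mathcal S_j$.

Let $\pi$ give weight $\epsilon/(n_1w_j)$ to $\pi^{(j)}$, and put the remaining mass on $(\hat x,\hat x)$. Pairs drawn from $\pi^{(j)}$ have $\Delta(b)+\Delta(c)\le4w_j$, so the first part of (6) holds.

Fix $f$. Let $j$ be such that $x_f\in\mathcal S_j$, and put $r=\mathrm{rep}(x_f)$ and $E^2=\mathbb E_{\pi^{(j)}}e_f^2$. Lemma A.2, relation (5) and Minkowski's inequality give
$$z_f(x_f,r)\le\sqrt d\,\Big(\frac{w_j}{\kappa^2n_2}+\sqrt2\,E\Big)\le\frac{\kappa^2w_j}2+\sqrt{2d}\,E.$$
The pair $(r,\hat x)$ has mass at least $1/(2n_2)$ under $\pi^{(j)}$, and $\Delta(r)\ge w_j-\epsilon$. So (5) also gives
$$z_f(r,\hat x)\le\epsilon-\kappa^2w_j+\sqrt{2n_2}\,E.$$
Adding the two bounds,
$$\mathrm{gap}_f(\hat x)\le\epsilon-\frac{\kappa^2w_j}2+2\sqrt{d+n_2}\,E\le\epsilon+\frac{2(d+n_2)E^2}{\kappa^2w_j}\le\epsilon+\frac{2(d+n_2)n_1}{\kappa^2\epsilon}\,\mathbb E_\pi e_f^2.$$
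Since $d+n_2\le4d/\kappa^4$, we may take $\Gamma_0=8dn_1/\kappa^6$. ∎

### C.2 Accuracy of the Medians

In the next two lemmas we fix an epoch and condition on the history at its start.

**Lemma C.2.** With probability at least $1-\delta/(2T)$, we have $\sum_{k\le i}L_k(f^\star)\le c_1\Lambda$ for every completed batch $i$ of the epoch.

*Proof.* *Step 1: one round.* Fix $g$, and write $\ell_{t,g}=\ell_\zeta(z_{f^\star}(b_t,c_t),z_g(b_t,c_t))$. We claim that
$$\mathbb E_t\exp\big(2h_t(f^\star,g)+O_t\ell_{t,g}^2/200\big)\le1.\tag{7}$$
Condition further on $a_t,b_t,c_t$ and $O_t$. The exponent vanishes unless $O_t=1$ and the intervals $J_t(f^\star),J_t(g)$ are disjoint.

In that case put $\omega=\omega_g-\omega_{f^\star}$. By (1), the conditional mean $\bar\xi$ of $\xi_t$ lies in $J_t(f^\star)$. Hence $\omega\big(\bar\xi-\frac{\omega_{f^\star}+\omega_g}2\big)\le-\omega^2/2$. By Hoeffding's lemma, the conditional mean of $e^{2h_t}$ is at most $e^{-\omega^2/4+\omega^2/8}=e^{-\omega^2/8}$.

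The space between the two intervals $I_\zeta$ lies in $[-2,2]$, where $\tanh(u/2)$ has slope at least $1/5$. Thus $|\omega|\ge\ell_{t,g}/5$, which proves (7).

*Step 2: one batch.* For batch $i$, let $\mathbb E_g$ denote the average over $g\sim q_i$, and define
$$\Sigma_g=\sum_{t\in\text{batch }i}O_t\ell_{t,g}^2,\qquad U_i=\mathbb E_g\,e^{2H_i(f^\star,g)+\Sigma_g/200},\qquad A_i=\mathbb E_g\min\{1,\Sigma_g\}.$$
The distribution $q_i$ is fixed before the batch starts. By (7), the conditional mean of $U_i$ at that time is at most $1$.

For $x\ge0$ we have $e^{-x/200}\le1-\min\{1,x\}/201$. Applying Jensen's inequality to (2), and then Cauchy–Schwarz, gives
$$\frac{q_i(f^\star)}{q_{i+2}(f^\star)}\le\frac{1+\mathbb E_g\,e^{H_i(f^\star,g)}}2\le\frac{1+\sqrt{U_i\,(1-A_i/201)}}2 .$$
Since $(1+\sqrt{xy})^2\le(1+x)(1+y)$, it follows that
$$\Big(\frac{q_i(f^\star)}{q_{i+2}(f^\star)}\Big)^2\le\frac{1+U_i}2\,e^{-A_i/402}.\tag{8}$$

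*Step 3: telescoping.* Multiply (8) over the batches of one parity. The left side telescopes to a quantity of at least $N^{-2}$. The product of the factors $(1+U_i)/2$ is a nonnegative supermartingale. By Ville's inequality, it stays below $4T/\delta$ with probability at least $1-\delta/(4T)$.

On this event, the $A_i$ of that parity sum to at most $402\log(4N^2T/\delta)\le804\Lambda$. Over both parities, $\sum_iA_i\le1608\Lambda$.

*Step 4: medians.* It remains to show that $L_i(f^\star)\le4A_i$. This is clear if $A_i\ge1/4$. Otherwise, the set $\{g:\Sigma_g\ge1\}$ has $q_i$-mass less than $1/4$.

The function $\ell_\zeta(z,\cdot)$ is nonincreasing to the left of $z$ and nondecreasing to its right. Since $s_t$ is a median, in each round of the batch the hypotheses $g$ with $O_t\ell_{t,g}^2\ge Y_t(f^\star)$ have mass at least $1/2$. Those that also satisfy $\Sigma_g<1$ have mass at least $1/4$. Therefore
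$$\sum_{t\in\text{batch }i}Y_t(f^\star)\le4\,\mathbb E_g\big[\Sigma_g\mathbf 1\{\Sigma_g<1\}\big]\le4A_i .$$
The lemma follows because $4\cdot1608\le c_1$. ∎

### C.3 A Sufficient Budget

Let $B^\star$ be the infimum in Theorem 4.2. We may assume that it is finite. It is then attained at some $M$, and $B^\star\ge\Lambda\ge1$.

**Lemma C.3.** With probability at least $1-\delta/(2T)$, the following holds: if the epoch has $B\ge B^\star$, then step 2(c) never ends it.

*Proof.* If $B>T$, the claim follows from $\sum_tr_t(f)\le4T$. So assume that $\epsilon=B/T$.

For $f\in\mathcal F$, let $\chi_t(f)$ indicate that the values $Y_s(f)$ in earlier rounds of the same batch sum to less than $1$. This indicator is $\mathcal H_t$-measurable, although the learner may not know it yet. We have $r_t\le4$ and $Y_t\le16$. By Lemma A.3 and a union bound, with probability at least $1-\delta/(2T)$, all partial sums in the epoch satisfy, for all $f$,
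$$\sum\chi_tr_t\le2\sum\chi_t\mathbb E_tr_t+4\Lambda,\qquad\sum\chi_t\mathbb E_tY_t\le2\sum\chi_tY_t+32\Lambda.\tag{9}$$
The rest of the argument is pathwise, so it allows the reporting rates to be random.

Suppose that $B\ge B^\star$. Then $W\ge M$. Given $\mathcal H_t$ and the candidates, the probability that $O_t=1$ is at least
$$p=\tfrac12\max\{\rho(M),\ \epsilon\bar\rho(M)\}.$$
The definition of $B^\star$ gives
$$\Lambda\le B,\qquad \Lambda W\le2B,\qquad\frac{\Gamma\zeta^2T}\epsilon\le B,\qquad\frac{\Gamma\Lambda}{\epsilon p}=2\min\Big\{\frac{\Gamma\Lambda T}{B\rho(M)},\frac{\Gamma\Lambda T^2}{B^2\bar\rho(M)}\Big\}\le2B.\tag{10}$$
The uniformly drawn anchor costs at most $\epsilon$ per round in expectation. By (3) and $\ell^2\le2\ell_\zeta^2+8\zeta^2$,
$$\mathbb E_tr_t(f)\le\epsilon+\tfrac32\,\mathbb E_{\pi_t}\big[\mathrm{gap}_f(b)+\mathrm{gap}_f(c)\big]\le10\epsilon+\frac{12\Gamma\zeta^2}\epsilon+\frac{3\Gamma}{\epsilon p}\,\mathbb E_tY_t(f).\tag{11}$$

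Now suppose that $\sum_{k<i}L_k(f)\le c_1\Lambda$ after batch $i$. Then $\sum_{k\le i}L_k(f)\le c'\Lambda$, where $c'=c_1+1$. Rounds with $\chi_t=0$ lie in batches with $L_k(f)=1$. They contribute at most $4Wc'\Lambda\le8c'B$ to $\sum_tr_t(f)$.

In each batch $k$ we have $\sum\chi_tY_t\le17L_k(f)$. Hence (9)–(11) bound the contribution of the other rounds by
$$20B+24B+\frac{6\Gamma}{\epsilon p}(34c'+32)\Lambda+4\Lambda\le(408c'+432)B .$$
The total is at most $(416c'+432)B\le c_2B$. So $f$ does not trigger step 2(c). ∎

### C.4 Proof of Theorem 4.2 and Corollary 4.3

There are at most $T$ epochs. With probability at least $1-\delta$, the conclusions of Lemmas C.2 and C.3 hold in all of them.

By Lemma C.2, $f^\star$ always meets the first condition in step 2(c). So the regret of an epoch before its last batch is at most $c_2B$. The last batch adds at most $4W\le8B$. By Lemma C.3, the final budget is at most $2B^\star$. Summing over the budgets gives $R_T\le4(c_2+8)B^\star$, which proves the theorem.

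For the corollary, the linear functions bounded by $1$ on $\mathcal X$ form the unit ball of a normed space of dimension at most $d$. This ball has a $1/T$-net in the supremum norm of size at most $(3T)^d$. The neural class has such a net of size at most $(1+2RLT)^P$.

By Lemma A.4, the net point closest to $f^\star$ satisfies Assumption 2.1 with slack $\zeta+2/T$. Its total regret differs from that of $f^\star$ by at most $4$. Apply the theorem to this point. The extra slack adds $O(\sqrt\Gamma)$, which is dominated by $\Phi$ when $\Gamma\le T$. When $\Gamma>T$, we have $\Phi\ge T$ and the bound is trivial. ∎

## Appendix D. Proofs of the Lower Bounds

For Theorem 4.4 it suffices to prove each summand separately, truncated at $T$. Outcomes follow the BTL model unless stated otherwise. Unused rounds offer a single arm.

### D.1 The Delay Term

Let $D_t\equiv M$, so that both reporting rates are at least $1/9$. Use $n$ blocks of $M$ rounds, truncated at round $T$. Block $i$ offers the features $\pm e_i$, and $\theta$ is uniform on $\{\pm1\}^n$.

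No feedback from a block arrives during that block, so each of its rounds has expected regret $2$. The total is $2\min\{T,nM\}$. Take $n=d$ for part (a) and $n=\lfloor\log_2N\rfloor$ for part (b).

### D.2 The Statistical Term

Each arm comes in two types $u\in\{0,1\}$, and type $1$ has its reward lowered by $1/2$. A winner of type $u$ is reported after one round with probability $p_u$, and otherwise never. Take $p_0=18\rho$ and $p_1=18\bar\rho\le1/2$. Since $\mu(-2)>1/9$, both rate conditions hold. If $\rho=\bar\rho$, the delays are independent of the arms and the outcome.

A duel between types $u,u'$ with reward difference $z\in[-2,2]$ has three possible observations. Their probabilities are $p_u\mu(z)$, $p_{u'}\mu(-z)$ and a remainder of at least $1/2$. Let $p=\max\{p_u,p_{u'}\}$. The function $\mu$ is $\frac14$-Lipschitz, so the laws for differences $z$ and $z'$ satisfy
$$\mathrm{KL}\le\chi^2\le\Big(\frac{18p}{16}+\frac{2p^2}{16}\Big)(z-z')^2\le2p\,(z-z')^2.\tag{12}$$

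**Linear rewards.** Let $n=d-1$. The arms are $(x,u)\in\{\pm1\}^n\times\{0,1\}$. For $\sigma\in\{\pm1\}^n$, put
$$f_\sigma(x,u)=\frac\Delta n\,\sigma^\top x-\frac u2,\qquad\Delta=\frac1{40}\min\Big\{1,\ \frac n{\sqrt{\rho T}},\ \Big(\frac{n^2}{\bar\rho T}\Big)^{1/3}\Big\}.$$
Suppose that $\mathbb E_\sigma R_T\le\Delta T/4$ for every $\sigma$. Then the expected number of rounds that use a type-$1$ arm is at most $\Delta T/2$.

Flipping one coordinate of $\sigma$ changes each reward difference by at most $4\Delta/n$. By (12) and the chain rule, the divergence between the two laws of the learner's history is at most
$$\frac{32\Delta^2}{n^2}\big(18\rho T+9\bar\rho\Delta T\big)\le\frac12 .$$
By Pinsker's inequality, their total variation distance is at most $1/2$.

Under a uniform $\sigma$, each coordinate of the first arm in each round is therefore wrong with probability at least $1/4$. A wrong coordinate costs $2\Delta/n$. So the average regret is at least $\Delta T/2$, a contradiction. Hence some $\sigma$ has regret above $\Delta T/4\ge c\min\{T,\Phi(d^2;\rho,\bar\rho)\}$.

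**Finite classes.** Let $k=\lfloor K/2\rfloor$, $m=\min\{T,\lfloor\log N/\log K\rfloor\}$ and $n=\lfloor T/m\rfloor$. Use $m$ blocks of $n$ rounds. Each block has its own arms $(x,u)\in[k]\times\{0,1\}$ and an index $i\in\{0,\dots,k\}$. The rewards are
$$\Delta\,\mathbf 1\{x=i\}-\frac u2,\qquad\Delta=\frac1{40}\min\Big\{1,\ \sqrt{\frac k{\rho n}},\ \Big(\frac k{\bar\rho n}\Big)^{1/3}\Big\}.$$
The class has $(k+1)^m\le N$ members. Draw the indices independently, with $i=0$ with probability $1/2$ and $i$ uniform on $[k]$ otherwise.

Fix a block and all other indices. Let $\mathbb P_i$ be the law of the learner's history through that block. If, under $\mathbb P_0$, the expected number of its rounds that use type $1$ is at least $\Delta n$, then the block's regret under $\mathbb P_0$ is at least $\Delta n/2$.

Otherwise, since each duel involves at most two values of $x$, (12) gives
$$\frac1k\sum_{i=1}^k\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_i)\le\frac{72\Delta^2n\,(\rho+\bar\rho\Delta)}k\le\frac18 .$$
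The average total variation distance is then at most $1/4$. Averaged over $i\in[k]$, the first arm of a round has $x=i$ with $\mathbb P_i$-probability at most $1/k+1/4\le1/2$. The average regret over $i\in[k]$ is thus at least $\Delta n/2$.

In both cases the block has Bayes regret at least $\Delta n/4$. Summing over the blocks gives the statistical term of part (b).

### D.3 The Slack Term

Let $D_t\equiv1$, $k=8T$ and $\alpha=2\sqrt{\log k/d}$.

If $\alpha\ge1/2$, offer two arms with rewards $\pm\zeta/2$ in a random order, and let every outcome be a fair coin. Assumption 2.1 holds with slack $\zeta$. The feedback carries no information, so the Bayes regret is $\zeta T\ge\frac14\zeta T\sqrt{d/\log k}$.

If $\alpha<1/2$, choose unit vectors $x_1,\dots,x_k\in\mathbb R^d$ with $|x_i^\top x_j|\le\alpha$ for $i\ne j$. They exist by Hoeffding's inequality and a union bound for normalized random sign vectors. Offer all of them in every round. Let $\theta=\Delta x_i$, where $i$ is uniform and $\Delta=\min\{1,\zeta/(2\alpha)\}$.

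Generate BTL outcomes from the reward function $\Delta\mathbf 1\{x=x_i\}$. This function is within $\zeta/2$ of $f^\star$, so Lemma A.4 gives Assumption 2.1 with slack $\zeta$. Until $x_i$ is played, every outcome is a fair coin. Hence $x_i$ is ever played with probability at most $2T/k=1/4$. Every other arm has gap at least $\Delta/2$, so the Bayes regret is at least $3\Delta T/4$. This completes the proof of Theorem 4.4. ∎

### D.4 Proof of Proposition 4.5

Take two arms with rewards $\pm1/2$. The pair $(a,b)$ chosen by a deterministic algorithm is a function of the past, so the environment can anticipate it.

Report a win of $a$ after one round with probability $1/(4\mu(z_{f^\star}(a,b)))$, and a win of $b$ with probability $1/(4\mu(z_{f^\star}(b,a)))$. Otherwise never report. If an arm is not played, set its reporting probability to $1/2$. All these probabilities lie in $[1/4,1]$, so $\rho(1)\ge\mu(-1)/4\ge1/16$.

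In every round, each position is reported as the winner with probability exactly $1/4$, whichever arm is better. The actions therefore have the same law under the two assignments of rewards. The two expected regrets sum to $2T$, so one of them is at least $T$. ∎
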